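# Nonparametric inference in multivariate mixtures with unknown independent blocks

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study mixtures of $p$ distributions on $\mathbb R^k$, each of which splits the coordinates into independent blocks. The blocks are unknown and may differ between subpopulations. If they have at most $s$ coordinates, we show that the mixture is unique among those with at most $p$ such components, provided that every $r\geqslant2$ subpopulations differ on more than $2\kappa_s(r-1)$ coordinates. Here $\kappa_s=2s$ for even $s$ and $2s-1$ for odd $s$. No linear independence is required, and the bound is sharp for every $p$ and $s$. Under an explicit generic condition on the block distributions, block sizes need not be bounded. It then suffices that no two blocks of different subpopulations cover all the coordinates, uniqueness holding among mixtures with at most $p$ components and the same property. That property is necessary when the densities are bounded above and away from zero on a cube. In both settings a minimum-distance method selects $p$ and the blocks consistently, and estimates the proportions and distribution functions root-$n$ consistently at each fixed mixture.

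*Some key words:* Block independence; Identifiability; Latent class model; Minimum-distance estimation; Tensor decomposition.

## 1. INTRODUCTION

Consider $k$-variate data drawn from a mixture of $p$ subpopulations, about whose distributions no parametric assumption is made. Hall et al. (2005) showed that, if the coordinates are independent within subpopulations, then the distributions and mixing proportions can be identified and estimated root-$n$ consistently once $k\geqslant k_p$, where $k_p\leqslant\{1+o(1)\}6p\log p$. Their argument inverts a birational map (Elmore et al., 2005), and so applies to generic mixtures. They noted that coordinates may be replaced by independent blocks, if one given partition into at least $k_p$ blocks serves all the subpopulations.

In this paper the partition is neither given nor common. Measurements may be dependent in one subpopulation and independent in another, and there need be no pair of coordinates that is independent in all of them. We obtain two sharp conditions for identifiability, and root-$n$ consistency under each.

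The first result makes no genericity assumption. Let the blocks have at most $s$ coordinates, and put
$$
\kappa_s=\begin{cases}2s&(s\text{ even}),\\ 2s-1&(s\text{ odd}).\end{cases}
$$
Theorem 1 gives identifiability, among mixtures with at most $p$ such components, if every $r\geqslant 2$ subpopulations differ on more than $2\kappa_s(r-1)$ coordinates. The differences may be arbitrarily small, and may concern dependence alone. For every $p$ and $s$, the conclusion can fail when just one of these inequalities is missed by one coordinate.

The second result settles the generic case, with no bound on block sizes. Theorem 2 shows that what matters is whether two blocks, from different subpopulations, together contain all the coordinates. In particular, $2s+1$ coordinates are generically enough for blocks of size at most $s$, however large $p$ is. Theorem 3 gives the estimators. Its rate is pointwise, with $k$ and the mixture fixed.

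Much is known when the partition is given and common. Hall & Zhou (2003) treated $p=2$. Using the theorem of Kruskal (1977), Allman et al. (2009) showed that three coordinates or blocks suffice if the $p$ distributions of each are linearly independent; Bonhomme et al. (2016) developed estimators. Without linear independence the threshold is $2p-1$ separating coordinates; see Tahmasebi et al. (2018), Vandermeulen & Scott (2019) and, for quantitative results, Gordon et al. (2024). Lovitz & Petrov (2023) gave a rank criterion that covers both situations. For independent coordinates their criterion implies our uniqueness statements, so what is new in Theorems 1 and 2 concerns larger blocks.

Class-specific blocks were used for categorical data by Marbac et al. (2015) and Bowers & Culpepper (2022). The generic identifiability theorem of the latter requires three groups of coordinates that are independent in every class. Lee & Gu (2026) consider a block structure shared by the classes. Theorem 1 rests on an exact linear bound for the number of variables in a vanishing sum of block products. The closest algebraic work is that of Saraf & Volkovich (2011). They allow general sparse factors, and bound the sparsity of the summands with an exponent quadratic in their number.

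## 2. IDENTIFICATION OF COMPONENT DISTRIBUTIONS

### 2·1. *The model*

Write $K=\{1,\ldots,k\}$. Every distribution on $\mathbb R^k$ has a unique finest partition of $K$ into mutually independent blocks. Let $\mathcal B_j$ be this partition for the distribution function $F_j$ of the $j$th subpopulation, and let $F_{jA}$ be its marginal on $A$. The data have distribution function
$$
\Phi=\sum_{j=1}^p\pi_jF_j,\qquad F_j=\prod_{A\in\mathcal B_j}F_{jA},\tag{2·1}
$$
where $p\geqslant2$ and each $\pi_j>0$. Continuity is not assumed, and the proportions need not be distinct.

A *system* is a list $(\mathcal C_1,\ldots,\mathcal C_q)$ of partitions of $K$. A mixture on this system has the form
$$
\Psi=\sum_{l=1}^q\rho_lG_l,\qquad G_l=\prod_{C\in\mathcal C_l}G_{lC},\tag{2·2}
$$
with positive proportions $\rho_l$ and arbitrary distribution functions $G_{lC}$.

We call (2·1) *identifiable within a class of systems* if the following holds. Whenever $\Psi=\Phi$, for a system in the class with $q\leqslant p$, we have $q=p$ and, after relabelling, $\rho_j=\pi_j$ and $G_j=F_j$. The number $p$ and the partitions $\mathcal B_j$ are then determined too. The restriction $q\leqslant p$ is unavoidable, since a component can always be split. The assumptions below on the block distributions apply only to (2·1), not to its competitors.

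### 2·2. *Blocks of bounded size*

Call a system *$s$-bounded* if all its blocks have at most $s$ elements. Given $S\subseteq\{1,\ldots,p\}$, say that a block $A$ is shared by $S$ if $A\in\mathcal B_j$ for all $j\in S$ and the distributions $F_{jA}$, for $j\in S$, coincide. Let $\nu(S)$ be the number of coordinates outside the blocks shared by $S$. These are the coordinates on which the subpopulations in $S$ differ.

*Assumption* 1. The system $(\mathcal B_1,\ldots,\mathcal B_p)$ is $s$-bounded and, whenever $|S|\geqslant2$,
$$
\nu(S)>2\kappa_s(|S|-1).\tag{2·3}
$$

**THEOREM 1.** (a) *Under Assumption 1, the mixture* (2·1) *is identifiable within the $s$-bounded systems.*

(b) *For every $p\geqslant2$ and $s\geqslant1$, with $k=2\kappa_s(p-1)$, there is a mixture* (2·1) *on an $s$-bounded system that is not identifiable within the $s$-bounded systems, although* (2·3) *holds for every proper subset $S$ with $|S|\geqslant2$, and $\nu(\{1,\ldots,p\})=k$. Its components have positive polynomial densities on a cube.*

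A coordinate counts towards $\nu(S)$ as soon as two members of $S$ have different univariate marginals there. Hence (2·3) holds if each pair of subpopulations has different marginals in at least
$$
2\kappa_s(p-1)+1\tag{2·4}
$$
coordinates, which may depend on the pair. For $s=1$ this number is $2p-1$.

Not knowing the blocks has a real cost. For $p=2$ and even $s$, a given common partition needs at most $2s+1$ coordinates with different marginals, whereas here the exact requirement is $4s+1$. Sharpness in Theorem 1 refers to (2·3). For $p\geqslant3$ and $s\geqslant2$ we do not claim that (2·4) is optimal under the stronger, pairwise hypothesis.

### 2·3. *Blocks of arbitrary size*

Call a system *non-covering* if each partition has at least two blocks, and $C\cup C'\neq K$ whenever $C\in\mathcal C_l$, $C'\in\mathcal C_{l'}$ and $l\neq l'$.

For nonempty $A\subseteq K$, let $\mathcal D_A$ be the space of finite sums of products $u(x_{A'})v(x_{A\setminus A'})$. Here $u$ and $v$ are arbitrary functions, and the nonempty proper subset $A'$ of $A$ may vary between summands. Thus $\mathcal D_A=\{0\}$ if $|A|=1$.

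*Assumption* 2. For each $A$, no nontrivial linear combination of the functions $F_{jA}$, taken over those $j$ with $A\in\mathcal B_j$, belongs to $\mathcal D_A$.

For blocks of size one this is ordinary linear independence. For larger blocks it is stronger, but part (c) below shows that it remains generic.

**THEOREM 2.** (a) *If Assumption 2 holds and $(\mathcal B_1,\ldots,\mathcal B_p)$ is non-covering, then* (2·1) *is identifiable within the non-covering systems.*

(b) *Suppose that $(\mathcal B_1,\ldots,\mathcal B_p)$ fails to be non-covering, and that each $F_{jA}$ has a density on $[0,1]^A$ bounded above and away from zero. Then $\Phi$ has a continuum of representations on the same system, with different proportions.*

(c) *For any system $(\mathcal B_1,\ldots,\mathcal B_p)$ there are distributions $H_{jA}$, with bounded densities on $[0,1]^A$, such that, whatever the $F_{jA}$, the distributions $(1-t)F_{jA}+tH_{jA}$ satisfy Assumption 2 for all but finitely many $t\in[0,1]$.*

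A common partition is non-covering exactly when it has at least three blocks. When partitions vary, having three blocks is neither necessary nor sufficient. For $k=4$, the system $(12|34,\ 13|24,\ 14|23)$ is non-covering, while $(12|3|4,\ 1|2|34)$ is not. All $s$-bounded systems are non-covering if and only if $k\geqslant2s+1$.

## 3. ESTIMATING $p$, $\mathcal B_j$, $\pi_j$ AND $F_j$

### 3·1. *Definition of the estimators*

We work in either of two settings.

*Setting* I. Assumption 1 holds, and the admissible systems are the $s$-bounded ones.

*Setting* II. Assumption 2 holds, the true system is non-covering, and the admissible systems are the non-covering ones.

Let $X_1,\ldots,X_n$ be independent observations from $\Phi$, with empirical distribution function $\hat\Phi$, and write $\|\cdot\|$ for the supremum norm. Take an admissible system $\mathcal C=(\mathcal C_1,\ldots,\mathcal C_q)$ with $q\leqslant n$. Each allocation of the sample to $q$ nonempty groups defines a mixture $\Psi$ of the form (2·2), in which $\rho_l$ is the fraction allocated to group $l$ and $G_{lC}$ is that group's empirical distribution function on $C$. Let $d(\mathcal C)$ be the minimum of $\|\Psi-\hat\Phi\|$ over allocations.

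Choose $a_n\to0$ with $n^{1/2}a_n\to\infty$, and consider the admissible systems for which $d(\mathcal C)\leqslant a_n$. One always exists: since $k\geqslant3$ in both settings, the list of $n$ partitions into singletons is admissible, and it has $d=0$. Retain the systems with the least $q$, and from them select one with the greatest total number of blocks. Call it $(\hat{\mathcal B}_1,\ldots,\hat{\mathcal B}_{\hat p})$. A minimising allocation for this system gives $\hat\pi_j$ and $\hat F_j$. Ties are broken by a fixed ordering.

All these choices depend only on coordinatewise ranks, so the estimators are measurable. Each $\hat F_j$ is a distribution function.

### 3·2. *Rate of convergence*

**THEOREM 3.** *Fix a mixture* (2·1) *in Setting I or Setting II. With probability tending to one, $\hat p=p$ and, for a suitable labelling, $\hat{\mathcal B}_j=\mathcal B_j$ for every $j$. The labelling can be chosen so that also*
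$$
\max_{1\leqslant j\leqslant p}\big(|\hat\pi_j-\pi_j|+\|\hat F_j-F_j\|\big)=O_p(n^{-1/2}).
$$

The rate could not be improved even if subpopulation membership were observed. We do not claim uniformity over mixtures, and the search defining the estimators is finite but not computationally efficient. Theorems 1(b) and 2(b) are proved in § 4, and the other results in the Appendix.

## 4. EXAMPLES OF NONIDENTIFIABILITY

### 4·1. *Too few coordinates*

We prove Theorem 1(b). Write $\kappa=\kappa_s$, and let $c_1,c_2,c_3$ be nonzero numbers with sum zero. We first construct positive densities $R_1,R_2,R_3$, relative to the uniform law on $[-1,1]^\kappa$, that have blocks of size at most $s$, have pairwise different marginals in every coordinate, and satisfy
$$
c_1R_1+c_2R_2+c_3R_3=0.\tag{4·1}
$$

Divide the coordinates into a group $J_0$ of size $\lceil s/2\rceil$ and groups $J_1,J_2,J_3$ of size $\lfloor s/2\rfloor$. This arrangement is familiar from three-colourings of complete graphs (Gyárfás, 2011). Choose nonzero $w_1,w_2,w_3$ with $(c_1,c_2,c_3)=(w_2-w_3,w_3-w_1,w_1-w_2)$. Put $t_0=0$ and $t_a=1/w_a$ for $a=1,2,3$, so that the four $t_a$ are distinct. Define
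$$
Y_a=t_a+\varepsilon\sum_{i\in J_a}x_i,\qquad r_{ab}=\frac{Y_a-Y_b}{t_a-t_b},\qquad (R_1,R_2,R_3)=(r_{01}r_{23},\ r_{02}r_{31},\ r_{03}r_{12}).
$$
For small $\varepsilon>0$, each $r_{ab}$ is a positive density in at most $s$ variables.

Plücker's identity states that $\sum(Y_0-Y_a)(Y_b-Y_c)=0$, the sum being over the cyclic permutations $(a,b,c)$ of $(1,2,3)$. Since $(t_0-t_a)(t_b-t_c)=c_a/(w_1w_2w_3)$, this gives (4·1). For $i\in J_a$, the three marginal densities are $1+\varepsilon x_i/(t_a-t_b)$, with $b\neq a$, and these are distinct.

Next take a tree with leaves $o_1,\ldots,o_p$ and $p-2$ other vertices, all of degree three. Attach two new leaves to each $o_j$, with masses $\pi_j$ and $-\rho_j$. Choose the positive probability vectors $\pi$ and $\rho$ so that no nonempty proper subset of the masses has sum zero; this excludes finitely many hyperplanes.

The enlarged tree has $2p-2$ internal vertices. Give each of them, $o$ say, its own $\kappa$ coordinates, and densities $R_{o1},R_{o2},R_{o3}$ as above, with $c_1,c_2,c_3$ equal to the total masses of the three branches at $o$. To a leaf $\lambda$, of mass $c_\lambda$, assign the density
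$$
P_\lambda=\prod_oR_{o,a(o,\lambda)},
$$
where $a(o,\lambda)$ indexes the branch at $o$ containing $\lambda$.

We claim that $\sum_\lambda c_\lambda P_\lambda=0$. Take an internal vertex $o$ whose first two branches are single leaves. Their densities agree except at $o$, where $c_1R_{o1}+c_2R_{o2}=(c_1+c_2)R_{o3}$. Every other leaf also has the factor $R_{o3}$. Removing that factor gives the corresponding sum for the tree in which $o$ is a leaf of mass $c_1+c_2$. Repetition leads to two leaves of opposite mass, which proves the claim. The positive and negative leaves therefore give two representations of one distribution, with different proportions.

For a set $S$ of positive leaves, $\nu(S)$ is $\kappa$ times the number of internal vertices on the paths joining them. These include $|S|$ of the vertices $o_j$, and $|S|-2$ branching vertices. If $S$ is proper there is at least one more, where the path to an omitted $o_j$ departs. Thus $\nu(S)\geqslant\kappa(2|S|-1)$ for proper $S$ with $|S|\geqslant 2$, while the full set has $\nu=\kappa(2p-2)=k$. □

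### 4·2. *Covering blocks*

We prove Theorem 2(b). As $p\geqslant2$, we may suppose that $A\cup A'=K$, with $A\in\mathcal B_1$ and $A'\in\mathcal B_2$. Write the first two component densities as $b(x_A)\,e(x_{K\setminus A})$ and $b'(x_{A'})\,e'(x_{K\setminus A'})$, an empty factor being 1. Then
$$
\pi_1be+\pi_2b'e'=(\pi_1b+\varepsilon e')e+(\pi_2b'-\varepsilon e)e'.
$$
Since $K\setminus A'\subseteq A$ and $K\setminus A\subseteq A'$, the terms on the right factorise over $\mathcal B_1$ and $\mathcal B_2$ respectively. For small $|\varepsilon|$ they are positive, with integrals $\pi_1+\varepsilon$ and $\pi_2-\varepsilon$. □

## APPENDIX

### *Technical details*

***Products and relations.*** Let $\Omega$ be a set and $J$ a finite set of coordinates. A function on $J$ means a function $\Omega^J\to\mathbb C$, and is a constant if $J$ is empty. A nonzero function on a nonempty set of coordinates is *irreducible* if it is not a product of functions on two complementary nonempty subsets.

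If $f(\omega)=1$ and $f$ factorises across $A$ and $J\setminus A$, then $f(x)=f(x_A,\omega_{J\setminus A})f(\omega_A,x_{J\setminus A})$. Hence a function that factorises over two partitions factorises over their common refinement. Every nonzero $f$ is therefore, uniquely up to scalars, a product of irreducible factors $h_A$ on disjoint blocks $A$. Call $f$ an *$s$-product* if these blocks have size at most $s$. Let $T(f)$ be the span of $f$ and of all functions obtained by replacing one $h_A$ by an arbitrary function on $A$.

A *term* is a pair $(f,v)$, where $f$ is an $s$-product and $0\neq v\in T(f)$. Its *length* is 1 if $v$ is a multiple of $f$, and 2 otherwise. A *relation* is a nonempty finite family of terms $(f_j,v_j)_{j\in E}$ with $\sum v_j=0$. It is *minimal* if no proper subfamily is a relation. Every relation splits into minimal ones, each having at least two terms.

For $S\subseteq E$, let $V(S)$ be the set of coordinates $i$ such that the factors containing $i$, in the $f_j$ with $j\in S$, are not all proportional. It is a union of blocks of each of these $f_j$.

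**PROPOSITION A1.** *A minimal relation of total length $m$ satisfies $|V(E)|\leqslant\kappa_s(m-2)$.*

For $s=1$ and terms of length 1, this is a result of Lovitz & Petrov (2023). Induction by substituting a zero of one factor was used, for $s=1$, by Tahmasebi et al. (2018). With overlapping blocks, such a substitution can erase differences at coordinates that were not substituted. Step 3 controls this loss.

*Proof.* Write $\kappa=\kappa_s$ and use induction on $m$. The assertion is trivial if $V(E)$ is empty, so suppose it is not.

We may take $\Omega$ finite. Indeed, finitely many values witness that the factors and proper subsums are nonzero, that nonproportional factors are nonproportional, and, through $2\times2$ minors, that the factors are irreducible. Restriction does not increase lengths.

Identify a function $f$ with the multilinear form $\sum_xf(x)\prod_iz_{i,x_i}$ in vectors $z_i\in\mathbb C^\Omega$. A polynomial factor of such a form is homogeneous in each $z_i$, so irreducible functions correspond to irreducible polynomials. Write
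$$
v_j/f_j=c_j+\sum_Au_{jA}/h_{jA},
$$
where the $h_{jA}$ are the factors of $f_j$. Let $M_j$ be the union of the blocks $A$ for which $u_{jA}$ is not a multiple of $h_{jA}$. This is the set of coordinates on which $v_j/f_j$ depends, and the term has length 2 exactly when $M_j\neq\emptyset$.

We shall substitute a value $a$ for $z_W=(z_i)_{i\in W}$, and need two observations.

(i) Let $h$ be irreducible on $A\not\subseteq W$. By Gauss's lemma it is irreducible over the field $\mathbb C(z_W)$. It therefore has a nonzero coefficient and, for each splitting of $A\setminus W$ into two nonempty parts, a nonzero $2\times2$ minor in its coefficient matrix. These are polynomials in $z_{A\cap W}$. If they do not vanish at $a$, then $h(a,\cdot)$ is irreducible.

(ii) Let $h$ be irreducible on $A$, let $h'$ be a form on $A'$ not divisible by $h$, and let $i\in(A\cap A')\setminus W$. Then $h'/h$ depends on $z_i$, since $h$ divides no nonzero polynomial free of $z_i$. Thus $h(z)h'(\tilde z)-h(\tilde z)h'(z)\neq0$, where $\tilde z$ is $z$ with $z_i$ replaced by a new copy. This polynomial involves only coordinates in $A\cup A'$. If it remains nonzero after substitution, then $h'(a,\cdot)$ is not a multiple of $h(a,\cdot)$.

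It follows that a generic substitution for $z_W$ turns a minimal relation into a minimal relation, and replaces $V(S)$ and $M_j$ by $V(S)\setminus W$ and $M_j\setminus W$.

*Step* 1. Among the blocks of the $f_j$ contained in $V(E)$, choose a largest one, $B$, and let $g$ be a corresponding factor. No block of any $f_j$ strictly contains $B$.

If $\emptyset\neq M_j\subseteq B$ for some $j$, a generic substitution for $z_B$ reduces the total length. Induction then gives $|V(E)|\leqslant|B|+\kappa(m-3)\leqslant\kappa(m-2)$. Assume from now on that there is no such $j$.

Consider the $f_j$, and the polynomials supplied by (i) and (ii), with $W=B$, for the forms $h_{jA}$ and $u_{jA}$. Since $g$ is irreducible, the Nullstellensatz provides a zero $a$ of $g$ at which all those not divisible by $g$ remain nonzero. A nonzero polynomial that omits a coordinate of $B$ is not divisible by $g$. In particular this applies to polynomials involving only a block $A\not\subseteq B$, because such a block does not contain $B$.

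Put
$$
f'_j=\prod_{A\not\subseteq B}h_{jA}(a,\cdot),\qquad v'_j=v_j(a,\cdot).
$$
By (i), the displayed factors are irreducible. There are two cases, and both occur because $B\subseteq V(E)$.

If $g$ does not divide $f_j$, then $f_j(a,\cdot)$ is a nonzero multiple of $f'_j$. By (ii), $v'_j/f'_j$ depends exactly on $M_j\setminus B$. So $(f'_j,v'_j)$ is a term of unchanged length.

If $g$ divides $f_j$, then $v'_j$ is a multiple of $f'_j$, and is zero if the original length was 1.

Hence the nonzero $v'_j$ give a relation of total length at most $m-1$. Among all relations $(f'_j,w_j)_{j\in S}$ with $S\subseteq E$ and $w_j\in\operatorname{span}(f'_j,v'_j)$, choose one of least total length, $m'$. It is minimal, $2\leqslant m'\leqslant m-1$, and none of its terms is longer than the original term with the same index. Let $V'$ be its set of differing coordinates, defined as $V(S)$ was but from the $f'_j$. By induction,
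$$
|V'|\leqslant\kappa(m'-2).\tag{A1}
$$

*Step* 2. We show that $M_j\subseteq B\cup V'$ whenever $j\in S$ and $(f'_j,w_j)$ has length 2.

For such $j$, the ratio $w_j/f'_j$ depends exactly on $M_j\setminus B$. Suppose this set contains a block $A$ of $f'_j$ lying outside $V'$. All the $f'_l$, for $l\in S$, then have a common factor $h$ on $A$. Write $f'_l=he_l$ and $w_l=u_le_l+hr_l$, where $u_l$ is a form on $A$, and $e_l$ and $r_l$ are free of $z_A$.

Since $u_j$ is not a multiple of $h$, some linear functional $\lambda$ has $\lambda(h)=0$ and $\lambda(u_j)=1$. Applying it to $\sum w_l=0$, and multiplying by $h$, gives $\sum_{l\in S}\lambda(u_l)f'_l=0$. The nonzero summands form a relation of total length at most $|S|<m'$, a contradiction.

*Step* 3. Put $L=V(S)\setminus(B\cup V')$, where $V(S)$ refers to the original $f_j$. We show that
$$
|B|+|L|\leqslant\kappa.\tag{A2}
$$

Fix $j\in S$ and a block $A$ of $f_j$ meeting $L$. Then $|A|\leqslant|B|$ and $B\setminus A\neq\emptyset$. Choose $l\in S$ such that $h_{jA}$ does not divide $f_l$.

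Let $i\in A\cap L$, and let $A'$ be the block of $f_l$ containing $i$. The factors $h_{jA}$ and $h_{lA'}$ are not proportional, but become so at $a$, because $i\notin V'$. By (ii) and the choice of $a$, this forces $B\subseteq A\cup A'$. So $A'$ is the block of $f_l$ containing the nonempty set $B\setminus A$, and is the same for every $i\in A\cap L$. As $A'\subseteq V(E)$,
$$
|A\cap L|+|B\setminus A|\leqslant|A'|\leqslant|B|.
$$
Thus $|A\cap L|\leqslant|A\cap B|$. Summing over the blocks of $f_j$ gives $|L|\leqslant|B|$.

If $|L|=|B|$, then $|A\cap L|=|A\cap B|$ for every block $A$ of every $f_j$ with $j\in S$. For the two blocks above we obtain $2|A\cap B|\leqslant|A|\leqslant|B|$ and $2|A'\cap B|\leqslant|B|$. Since they cover $B$, it follows that $|B|$ is even. In all cases, therefore, $|B|+|L|\leqslant\kappa_{|B|}\leqslant\kappa$.

*Step* 4. Put $W=B\cup V'\cup L$. This set contains $V(S)$, and (A1) and (A2) give $|W|\leqslant\kappa(m'-1)$. If $S=E$ we are done, since $m'\leqslant m-1$.

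Otherwise, make a generic substitution for $z_W$ in the original relation. The $f_j$ with $j\in S$ become proportional, so their terms can be merged into one term with second entry $\sum_{j\in S}v_j$. This entry is nonzero by minimality. The result is a minimal relation whose set of differing coordinates is $V(E)\setminus W$.

Its total length is at most $m-m'+1$. If the original terms indexed by $S$ have total length greater than $m'$, this holds because the merged term has length at most 2. If their total length equals $m'$, Step 2 gives $M_j\subseteq W$ for all $j\in S$, so the merged term has length 1. As $m-m'+1<m$, induction yields
$$
|V(E)|\leqslant\kappa(m'-1)+\kappa(m-m'-1)=\kappa(m-2).\qquad\square
$$

***A basis of monomials.*** Let $\mathcal F_A$ be the space of all functions $\Omega^A\to\mathbb C$, and define $\mathcal D_A\subseteq\mathcal F_A$ as in § 2·3. Allowing complex values does not alter Assumption 2, as is seen by taking real and imaginary parts. For each nonempty $A$, choose a basis $\mathcal Y_A$ of a complement of $\mathcal D_A$. A *monomial on $J$* is a product of elements $y_A\in\mathcal Y_A$ over the blocks of a partition of $J$.

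The next lemma is a multilinear analogue of the polynomiality theorem of Erman et al. (2019), and its proof adapts their use of derivations.

**LEMMA A1.** *The monomials on $J$ form a basis of $\mathcal F_J$.*

*Proof.* Use induction on $|J|$. Spanning is immediate. Suppose a nontrivial linear combination vanishes. Reduction modulo $\mathcal D_J$ shows that monomials with one factor have coefficient zero. Among the factors of monomials with nonzero coefficient, choose $y_0\in\mathcal Y_A$ with $|A|$ largest. Let $y_0\mu$ be such a monomial, and fix $i\in A$.

By induction there is a linear map $\mathcal F_{J\setminus\{i\}}\to\mathcal F_{A\setminus\{i\}}$ that sends a monomial $\mu'\mu$ to $\mu'$, and all other monomials to zero. Apply it to our combination for each fixed $x_i$, obtaining an identity on $A$.

Consider a monomial $yR$ in the combination, where $y\in\mathcal Y_{A'}$ is the factor containing $i$. Expanding $y(x_i,\cdot)$ in monomials shows that its image is either zero or the product of a function on $A\cap A'$ and a function on $A\setminus A'$. This image lies in $\mathcal D_A$ unless $A\subseteq A'$. In the latter case $A'=A$ by maximality, and the image is $y$ if $R=\mu$ and zero otherwise.

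So a combination of elements of $\mathcal Y_A$, in which $y_0$ has nonzero coefficient, lies in $\mathcal D_A$. This is a contradiction. □

***Proofs of Theorems 1(a) and 2(a).*** Both follow from part (a) below, with $\Omega=\mathbb R$. The greater generality is needed for estimation.

**PROPOSITION A2.** *Assume Setting I or II. Let $\Omega\supseteq\mathbb R$, let $h_{jA}:\Omega^A\to\mathbb C$ agree with $F_{jA}$ on $\mathbb R^A$, and put $f_j=\prod_{A\in\mathcal B_j}h_{jA}$.*

(a) *Suppose $\sum_{j\leqslant p}\pi_jf_j=\sum_{l\leqslant q}g_l$, where $q\leqslant p$ and the nonzero functions $g_l$ factorise over the partitions $\mathcal C_l$ of an admissible system. Then $q=p$ and the $g_l$ are a permutation of the $\pi_jf_j$.*

(b) *If $v_j\in T(f_j)$ and $\sum_jv_j=0$, then every $v_j=0$.*

*Proof in Setting* I. The $h_{jA}$ are irreducible, because their restrictions are. Distinct distribution functions are not proportional, so $|V(S)|\geqslant\nu(S)$.

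For (a) we follow the counting argument of Lovitz & Petrov (2023). Split the terms $(f_j,\pi_jf_j)$ and $(g_l,-g_l)$ into minimal relations. Suppose one of these has $\alpha$ terms of the first kind and $\beta$ of the second. If $\alpha\geqslant2$, then (2·3) and Proposition A1 give
$$
2\kappa_s(\alpha-1)<\kappa_s(\alpha+\beta-2),
$$
so $\beta>\alpha$. Also $\beta>\alpha$ if $\alpha=0$, and $\beta\geqslant\alpha$ if $\alpha=1$. Since $q\leqslant p$, each of the minimal relations has $\alpha=\beta=1$.

If (b) failed, the nonzero $v_j$ would contain a minimal relation, indexed by some $S$ with $|S|\geqslant2$, of total length at most $2|S|$. Proposition A1 would then contradict (2·3).

*Proof in Setting* II. By Assumption 2, the $h_{jA}$ can be included as distinct elements of the sets $\mathcal Y_A$. Expand the factors of the $g_l$ in monomials. By Lemma A1, the equation in (a) becomes a polynomial identity in finitely many indeterminates $y$. Grade the polynomial ring by $\mathbb N^k$, giving $y\in\mathcal Y_A$ the indicator vector $1_A$ as its degree. The left side, $P$, is a combination of $p$ squarefree monomials in disjoint sets of indeterminates, each containing at least two.

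Fix $C\in\mathcal C_1$, and write $g_1=\phi_1\psi_1$, with $\phi_1$ the factor on $C$. For $l\geqslant2$, the non-covering property says that $K\setminus C$ meets at least two blocks of $\mathcal C_l$. So we can write $g_l=\phi_l\psi_l$, with both factors involving coordinates outside $C$. Let $I$ be the ideal generated by all the $\phi_l$ and $\psi_l$. Its part of degree $1_C$ is spanned by $\phi_1$.

We show that $I$ is generated by monomials. The first step is the familiar bound on the singular locus of a sum of products; see for example Ananyan & Hochster (2020). The zero set $Z$ of $I$ contains the origin, and $\nabla P=0$ on $Z$. The set where $\nabla P=0$ is a union of coordinate subspaces of codimension $2p$, each obtained by setting two indeterminates in every monomial of $P$ to zero. By Krull's height theorem, each component of $Z$ has codimension at most $2q$. Hence $q=p$, and each component is one of these subspaces.

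At a general point of such a subspace the Hessian of $P$ has rank $2p$. On $Z$ it equals
$$
\sum_{l=1}^p(\nabla\phi_l\nabla\psi_l^{\mathrm T}+\nabla\psi_l\nabla\phi_l^{\mathrm T}).
$$
The $2p$ gradients are therefore independent at a general point of each component, so $I$ is reduced there. By Macaulay's unmixedness theorem, a polynomial ideal of codimension $2p$ with $2p$ generators has no embedded primes (Eisenbud, 1995, Ch. 18). Thus $I$ is the intersection of the ideals of some coordinate subspaces, and is generated by monomials.

Every monomial of $\phi_1$ consequently lies in $I$, so $\phi_1$ is a multiple of one monomial. The same argument applies to every factor of every $g_l$. Each $g_l$ is thus a multiple of a monomial, which proves (a).

For (b), each monomial of $v_j$ is divisible by $f_j/h_{jA}$ for some $A\in\mathcal B_j$. If a monomial on $K$ were also divisible by $f_l/h_{lA'}$, with $l\neq j$, then $K\setminus A$ and $K\setminus A'$ would be disjoint. This contradicts the non-covering property. So different $v_j$ have no monomial in common, and each vanishes. □

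***Proof of Theorem 2(c).*** Choose disjoint intervals $I_{jr}\subseteq[0,1]$ of positive length, for $1\leqslant j\leqslant p$ and $r\geqslant1$. Let $H_{jA}$ be uniform on $\bigcup_rI_{jr}^A$. For $|A|=1$ these distributions are linearly independent.

For $|A|\geqslant2$, suppose $\sum_jc_jH_{jA}$ is a sum of $N$ products of the kind defining $\mathcal D_A$, with $c_1\neq0$ say. Take its increments over the rectangles $\prod_{i\in A}I_{1r_i}$, for $1\leqslant r_i\leqslant N+1$. They form a diagonal array, with $N+1$ nonzero entries, that is a sum of $N$ such products. This is impossible, since the least number of such products summing to a diagonal array is its number of nonzero entries (Naslund, 2020).

For each $A$, the functions $(1-t)F_{jA}+tH_{jA}$ are therefore independent modulo $\mathcal D_A$ at $t=1$. They lie in a fixed finite-dimensional space, so dependence can occur only at the zeros of a nonzero polynomial in $t$. □

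***Proof of Theorem 3.*** We first prove an inverse inequality, using a normalised-difference argument of the type in Chen (1995). Selecting the least order compatible with the empirical distribution is also a classical device; see Henna (1985).

**LEMMA A2.** *In Setting I or II there are $\delta,D>0$, depending on the mixture* (2·1), *with the following property. Let* (2·2) *be a mixture on an admissible system with either $q<p$, or $q=p$ and $\sum_l|\mathcal C_l|\geqslant\sum_j|\mathcal B_j|$. If $\|\Psi-\Phi\|\leqslant\delta$, then $q=p$ and, after relabelling, $\mathcal C_j=\mathcal B_j$ for all $j$ and*
$$
\max_{j,\,A\in\mathcal B_j}\max\{|\rho_j-\pi_j|,\|G_{jA}-F_{jA}\|\}\leqslant D\|\Psi-\Phi\|.\tag{A3}
$$

*Proof.* Otherwise there are mixtures $\Psi_r$, with $\|\Psi_r-\Phi\|\to0$, for which the conclusion fails with constants $D_r\to\infty$. Passing to a subsequence, we may suppose they all use one system. Extend distribution functions to $\Omega_0=(-\infty,\infty]$ in each coordinate, which does not change supremum distances. All limits below are pointwise along one fixed free ultrafilter on the indices $r$, so every bounded sequence has a limit.

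Taking limits in (2·2) expresses $\Phi$ as a combination of at most $q$ products whose factors equal 1 at $(\infty,\ldots,\infty)$. Discard any with zero coefficient, and apply Proposition A2(a) on $\Omega_0$. We find that $q=p$ and, after a fixed relabelling,
$$
\lim\rho_{rj}=\pi_j,\qquad\lim G_{rj}=F_j.
$$
Thus $F_j$ factorises over $\mathcal C_j$, so $\mathcal B_j$ refines $\mathcal C_j$. The hypothesis on the number of blocks forces $\mathcal C_j=\mathcal B_j$.

It must therefore be (A3) that fails. Its left side, $\eta_r$, is positive, and $\|\Psi_r-\Phi\|/\eta_r\to0$. Choose $x_r\in\mathbb R^k$ so that one of the numbers $|\rho_{rj}-\pi_j|$ and $|G_{rjA}(x_r)-F_{jA}(x_r)|$ is at least $\eta_r/2$.

Adjoin a symbol $*$ to $\Omega_0$, giving $\Omega$, and let $\iota_r$ replace $*$ in coordinate $i$ by $x_{ri}$. On $\Omega^A$ define
$$
h_{jA}=\lim F_{jA}\circ\iota_r,\qquad\tilde h_{jA}=\lim G_{rjA}\circ\iota_r.
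$$
Both functions extend $F_{jA}$. By uniform convergence of $\Psi_r$, we have $\sum_j\pi_j\prod_Ah_{jA}=\sum_j\pi_j\prod_A\tilde h_{jA}$. Proposition A2(a) shows that the summands agree up to a permutation. That permutation is the identity, since the $F_j$ are distinct in both settings. Setting the coordinates outside $A$ equal to $\infty$ gives $\tilde h_{jA}=h_{jA}$.

Now put
$$
\alpha_j=\lim\frac{\rho_{rj}-\pi_j}{\eta_r},\qquad u_{jA}=\lim\frac{(G_{rjA}-F_{jA})\circ\iota_r}{\eta_r}.
$$
By the choice of $x_r$, these are not all zero. Expand $(\Psi_r-\Phi)\circ\iota_r/\eta_r$ by changing one factor at a time, and take limits. This gives $\sum_jv_j=0$, where
$$
v_j=\alpha_j\prod_Ah_{jA}+\pi_j\sum_Au_{jA}\prod_{A'\neq A}h_{jA'}.
$$
By Proposition A2(b), each $v_j=0$. At $(\infty,\ldots,\infty)$ we have $u_{jA}=0$ and $h_{jA}=1$, so $\alpha_j=0$. Setting only the coordinates outside $A$ equal to $\infty$ then gives $u_{jA}=0$. This is a contradiction. □

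To finish, recall that the empirical distribution function of $N$ independent, identically distributed vectors of fixed dimension has supremum error $O_p(N^{-1/2})$ (Kiefer, 1961). Apply this to the whole sample and, conditionally on the unobserved memberships, to each subpopulation. The subsample fractions also have error $O_p(n^{-1/2})$. The true allocation therefore shows that
$$
d(\mathcal B_1,\ldots,\mathcal B_p)=O_p(n^{-1/2}).\tag{A4}
$$

With probability tending to one, the true system thus satisfies $d\leqslant a_n$. On that event either $\hat p<p$, or $\hat p=p$ and the selected system has at least as many blocks as the true one. The fitted mixture $\hat\Psi$ satisfies $\|\hat\Psi-\Phi\|\leqslant a_n+\|\hat\Phi-\Phi\|=o_p(1)$. By Lemma A2, with probability tending to one the selected system is the true one up to order, and (A3) holds for $\hat\Psi$.

On this last event $\|\hat\Psi-\hat\Phi\|$ equals the left side of (A4), so $\|\hat\Psi-\Phi\|=O_p(n^{-1/2})$. The theorem follows from (A3) and the inequality $\|\hat F_j-F_j\|\leqslant\sum_{A\in\mathcal B_j}\|\hat F_{jA}-F_{jA}\|$. □
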